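# Optional Stopping Theorems and Maximal Inequalities for Unbounded Continuity Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen showed that optional stopping is valid for a real martingale which is non-negative or has bounded increments, provided that it stays in a bounded continuity region until it is stopped. We ask which unbounded, time-independent regions have this property for vector martingales. For discrete-time martingales in a closed convex cone containing no line, we characterize these regions in every finite dimension. Boundedness is necessary exactly when the cone is polyhedral. For positive semidefinite $2\times2$ matrices, the family of such regions is not Borel. For planar martingales with bounded increments and a fixed initial value, the boundary of a convex set has the property exactly when it has no asymptote. For continuous planar local martingales confined between two non-decreasing, sublinear, concave $C^1$ graphs, we obtain a sharp maximal inequality and an exact integral test. The test extends Kazamaki's BMO criterion by an iterated logarithm, with the best constant.

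## 1 Introduction

The optional stopping theorem is usually applied after checking a hypothesis on the law of the process, such as uniform integrability. Chen [3] used instead a hypothesis that can be read off the stopping rule: the process must stay in a bounded set, its *continuity region*, until it is stopped. This suffices for a real martingale that is non-negative or has bounded increments, and more generally whenever the stopped value exists and is integrable. Is boundedness still the right condition in higher dimensions, and if it is not, what replaces it?

We answer this completely for the vector form of non-negativity, in which the martingale takes values in a cone. For bounded increments and for continuous paths, we give exact answers for two classes of planar regions. Unbounded regions can suffice in all three settings, but the absence of half-lines is not enough.

Exact criteria are known for an individual process, in terms of its law. See Hulley and Ruf [8], Klass and de la Peña [12] and, for stochastic exponentials, Chikvinidze [4]. Our criteria involve only the region. Wang and Ramdas [14] prove optional stopping for positive semidefinite super-martingales as an inequality, and we determine the regions that force equality for martingales. The closest geometric work is that of Stolyarov and Zatitskiy [13] and of Ivanisvili, Stolyarov, Vasyunin and Zatitskii [9] on differences of convex sets. The martingales in that theory are uniformly integrable by definition, which is the property in question here.

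Section 2 contains the discrete-time theorems. Section 3 contains the maximal inequality and its consequences. Section 4 concludes, and the proofs are collected in the Appendices.

We use the following notation. For a stopping time $\tau$, possibly infinite, $X_\tau=\lim_kX_{\tau\wedge k}$ when the limit exists. The pair $(X,\tau)$ *has continuity region* $K$ if $X_k\in K$ almost surely on $\{\tau>k\}$ for every $k$. We say that *optional stopping holds* if $(X_{\tau\wedge k})$ is uniformly integrable. Equivalently, $X_\tau$ exists, is integrable, and satisfies $\mathbb E[X_\tau\mid\mathscr F_\sigma]=X_\sigma$ for all stopping times $\sigma\le\tau$. The relative interior of a convex set $F$ is $\operatorname{ri}F$, and $\operatorname{cone}\Lambda$ is the convex cone generated by $\Lambda$. Continuous-time filtrations satisfy the usual conditions.

## 2 Optional Stopping Theorems

Let $C\subset\mathbb R^d$ be a closed convex cone with non-empty interior, containing no line. Write $x\preceq y$ if $y-x\in C$. Fix a linear function $h$ that is positive on $C\setminus\{0\}$, and put
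$$\hat x=x/h(x),\qquad B=\{x\in C:h(x)=1\}.$$
The set $B$ is compact, and $h$ is comparable to the norm on $C$. For positive semidefinite matrices we take $h$ to be the trace.

A $C$-valued martingale converges almost surely. By Fatou's lemma, its *defect*
$$D=\mathbb E[X_0]-\mathbb E[X_\tau]$$
belongs to $C$. Optional stopping holds exactly when $D=0$. Call a Borel set $K\subset C$ *safe* if $D=0$ for every $C$-valued martingale and stopping time with continuity region $K$.

For a non-empty compact set $\Lambda\subset B$ and $x\in C\setminus\{0\}$, define
$$\rho_\Lambda(x)=\frac{\max\{h(s):s\in\operatorname{cone}\Lambda,\ s\preceq x\}}{h(x)}\in[0,1].$$
This is the largest fraction of $x$ that can be made up of directions in $\Lambda$. We call $\Lambda$ a *leak* of $K$ if there is a face $F$ of $C$, possibly $C$ itself, such that every $v\in\Lambda$ admits a sequence $x_n\in K\cap\operatorname{ri}F$ with
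$$h(x_n)\to\infty,\qquad \hat x_n\to v,\qquad \rho_\Lambda(x_n)\to1 .$$

**Theorem 1.** *Let $K\subset C$ be a Borel set. Let $L$ be the closed convex cone generated by all its leaks, with $L=\{0\}$ if there are none.*

*(I) The defect of every $C$-valued martingale with continuity region $K$ lies in $L$.*

*(II) $K$ is safe if and only if it has no leak.*

*(III) If $x\in K\cap\operatorname{int}C$, the defects attainable with $X_0=x$ form a dense subset of $L\cap(x-C)$.*

The proof is in Appendix A. The theorem identifies the cones for which Chen's hypothesis cannot be weakened.

**Corollary 1.** *If $C$ is polyhedral, a Borel set $K\subset C$ is safe if and only if it is bounded. If $C$ is not polyhedral, it contains an unbounded open safe set.*

The proof is in Appendix B. Every unbounded subset of $\mathbb R^d$ meets some orthant in an unbounded set. Hence, if one assumes only that $X_\tau$ exists and is integrable, boundedness is necessary in every dimension.

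As an example, let $K$ consist of positive semidefinite $2\times2$ matrices with $0<x_{11}\le1$. The only possible limit direction is $v=\operatorname{diag}(0,1)$, and
$$\rho_{\{v\}}(x)=\frac{x_{22}-x_{12}^2/x_{11}}{x_{11}+x_{22}}.$$
So $K$ is safe exactly when the squared correlation $x_{12}^2/(x_{11}x_{22})$ is bounded away from zero outside a bounded part of $K$.

The next theorem shows that the criterion cannot be simplified in two natural ways.

**Theorem 2.** *(I) In the cone of positive semidefinite $3\times3$ matrices there is an unsafe semialgebraic region all of whose leaks are uncountable.*

*(II) In the cone of positive semidefinite $2\times2$ matrices there is a countable, closed, discrete set $K_0$ whose safe subsets do not form a Borel subset of $\{0,1\}^{K_0}$.*

The proof is in Appendix C. By (I), it is not enough to examine one direction at a time. By (II), safety is not equivalent to the convergence of any series whose terms are Borel functions of the region.

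We turn to bounded increments, where no cone is prescribed. A planar curve *has an asymptote* if its distance from some line tends to zero along an unbounded arc. In particular, a curve containing a half-line has an asymptote.

**Theorem 3.** *Let $\Gamma$ be the boundary of a closed convex set $A\subsetneq\mathbb R^2$ with non-empty interior, and let $\Delta>0$. The following are equivalent.*

*(i) Optional stopping holds for every planar martingale with non-random initial value, increments of norm at most $\Delta$, and continuity region $\Gamma$.*

*(ii) $\Gamma$ has no asymptote.*

The proof is in Appendix D. Thus a parabola has the optional stopping property and a branch of a hyperbola does not.

## 3 Maximal Inequalities

Let $f<g$ be concave $C^1$ functions on $[0,\infty)$, with $f$ non-decreasing and $g(x)/x\to0$. Then $g$ is also non-decreasing. Define
$$\mathscr S=\{(x,y):x\ge0,\ f(x)\le y\le g(x)\}.$$
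An *$\mathscr S$-process* is a pair $(X,Y)$ of right-continuous local martingales taking values in $\mathscr S$, with $X$ continuous and $X_0$ non-random. An example is a continuous planar local martingale started at a point of $\mathscr S$ and stopped no later than its exit from $\mathscr S$.

For $u>0$ put
$$\ell_u(x)=f(u)+f'(u)(x-u),\qquad m(u)=\min\{x\ge0:\ell_u(x)\le g(x)\}.$$
The tangent to the lower boundary at $u$, followed backwards, leaves $\mathscr S$ at the abscissa $m(u)$. The function $m$ is continuous and non-decreasing, and $m(u)<u$.

**Theorem 4.** *Let $0<s\le r<\gamma$, with $m(s)>0$ and $g(\gamma)\le\ell_r(\gamma)$. If an $\mathscr S$-process starts at $(x_0,\ell_s(x_0))$, where $m(s)\le x_0\le s$, then*
$$\Pr\Big\{\sup_{t\ge0}X_t\ge\gamma\Big\}\le\frac{x_0-m(s)}{\gamma-m(r)}\exp\Big(-\int_s^r\frac{dm(u)}{u-m(u)}\Big).\tag{1}$$
*If $g(\gamma)=\ell_r(\gamma)$, equality holds for some continuous $\mathscr S$-process.*

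The proof is in Appendix E. It uses a function that is affine along tangents, of the kind developed in [9]. The extremal process is an Azéma–Yor martingale [1, 2].

For $r=s$, (1) has the form of Chen's bound $(x_0-c)/(\gamma-c)$, although $X$ need not converge to a constant. For large $r$, the exponential factor decides whether optional stopping holds.

**Theorem 5.** *Every $\mathscr S$-process is a uniformly integrable martingale if and only if*
$$\int_1^\infty\frac{m(u)}{u^2}\,du=\infty.\tag{2}$$
*If (2) fails, there is a continuous $\mathscr S$-process with $X_0=1$, $X\ge\frac12$ and $\mathbb E[X_\infty]<1$.*

The proof is in Appendix F. Applying the test to strips of constant vertical width gives a result on real processes.

**Corollary 2.** *Let $M$ be a continuous local martingale with $M_0=0$, let $X=\exp(M-\frac12\langle M\rangle)$, and let $a\ge e^e$. If*
$$\mathbb E\Big[\int_\sigma^\infty\frac{\mathbf 1\{X_t\ge a\}}{\ln\ln X_t}\,d\langle M\rangle_t\ \Big|\ \mathscr F_\sigma\Big]\le2\tag{3}$$
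*for every stopping time $\sigma$, then $X$ is a uniformly integrable martingale. Here the integrand is zero when $X_t<a$. For every $a\ge e^e$, the statement becomes false if $2$ is replaced by a larger constant.*

The proof is in Appendix G. Kazamaki's criterion [10] assumes that $\mathbb E[\langle M\rangle_\infty-\langle M\rangle_\sigma\mid\mathscr F_\sigma]$ is bounded by a constant, which implies (3) for large $a$. The proof also exhibits a curve for which the strip of width $w$ below it satisfies (2) exactly when $w\le1$. None of these strips contains a half-line.

## 4 Conclusion

For cone-valued martingales, the exact replacement for a bounded continuity region is a region without leaks. The two conditions agree precisely for polyhedral cones. For bounded increments and for continuous paths, our exact criteria cover planar convex curves and the regions $\mathscr S$, respectively. We have not characterized general regions in those two settings, and we have not treated time-dependent regions.

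## Appendix A. Proof of Theorem 1

Given a face $F$ and a non-empty compact set $\Lambda\subset B$, write
$$K(\varepsilon,R)=\{x\in K\cap\operatorname{ri}F:h(x)\ge R,\ \rho_\Lambda(x)\ge1-\varepsilon\},$$
$$\Lambda'=\bigcap_{\varepsilon,R>0}\overline{\{\hat x:x\in K(\varepsilon,R)\}}.$$
The set $\Lambda'$ is closed, and $\Lambda$ is a leak with face $F$ exactly when $\Lambda\subset\Lambda'$.

### A.1 Every defect lies in $L$

We use Föllmer's change of measure [6]. Replace $X$ by the stopped process, and realize $(X_k,\mathbf 1\{\tau>k\})$ on its canonical sequence space with the coordinate filtration. Put $H_k=h(X_k)$. We may assume that $a=\mathbb E[H_0]>0$.

By Kolmogorov's extension theorem there is a probability $Q$ with $dQ=a^{-1}H_k\,d\Pr$ on each $\mathscr F_k$. Under $Q$, the process $Z_k=X_k/H_k$ is a $B$-valued martingale. Indeed, for $A\in\mathscr F_k$,
$$a\,\mathbb E_Q[Z_{k+1};A]=\mathbb E[X_{k+1};A]=\mathbb E[X_k;A]=a\,\mathbb E_Q[Z_k;A].$$
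Let $Z_\infty$ be its limit, and put $H_\infty=\limsup_k H_k$ and $G=\{H_\infty=\infty\}$. The Lebesgue decomposition of $Q$ [5, Section 4.3] reads
$$aQ(A)=\mathbb E[H_\infty;A]+aQ(A\cap G),\qquad A\in\mathscr F_\infty .$$
Integrating $Z_\infty$ against both sides gives
$$D=a\,\mathbb E_Q[Z_\infty;G].\tag{4}$$
So it suffices to prove that $Z_\infty\in L$, $Q$-almost surely on $G$. Since $Q\ll\Pr$ on each $\mathscr F_k$, the path is $Q$-almost surely in $K$ before $\tau$ and constant from $\tau$ on. Hence on $G$ we have $\tau=\infty$ and $X_k\in K$ for all $k$.

Let $F(z)$ be the face of $C$ containing $z$ in its relative interior. A probability measure on $C$ with mean $z$ is carried by $F(z)$, by repeated use of the supporting hyperplane theorem. Thus $F(Z_{k+1})\subset F(Z_k)$, $Q$-almost surely. A proper subface has smaller dimension, so these faces are eventually constant. Up to a null set, $G$ is therefore the union of the events
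$$G_n=G\cap\{\dim F(Z_k)=\dim F(Z_n)\text{ for all }k\ge n\}.$$
These are measurable, since each set $\{z:\dim F(z)\ge j\}$ is a countable union of closed sets.

Fix $n$, and let $Q^\omega$ be a regular conditional probability of $Q$ given $\mathscr F_n$. For $Q$-almost every $\omega$, the following hold under $Q^\omega$: the process $(Z_k)_{k\ge n}$ is a martingale, the preceding almost sure properties persist, and $F=F(Z_n)$ is non-random.

Suppose that $Q^\omega(G_n)>0$. Let $\Lambda$ be the support of the law of $Z_\infty$ under $Q^\omega(\cdot\mid G_n)$. For $k\ge n$,
$$Z_k\succeq\mathbb E_{Q^\omega}[Z_\infty\mathbf 1_{G_n}\mid\mathscr F_k]\in\operatorname{cone}\Lambda .$$
Consequently $\rho_\Lambda(X_k)\ge Q^\omega(G_n\mid\mathscr F_k)$, which tends to $1$ on $G_n$ by Lévy's zero–one law. On $G_n$ we also have $X_k\in K\cap\operatorname{ri}F$ for $k\ge n$, $\limsup_k h(X_k)=\infty$ and $\hat X_k\to Z_\infty$.

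Hence $Z_\infty\in\Lambda'$, $Q^\omega$-almost surely on $G_n$. Since $\Lambda'$ is closed, it contains the support $\Lambda$. So $\Lambda$ is a leak, and $Z_\infty\in L$, $Q^\omega$-almost surely on $G_n$. Integrating over $\omega$ and taking the union over $n$ proves (I).

### A.2 Every leak produces a defect

**Lemma 1.** *Let $F$ be a face, $x\in\operatorname{ri}F$ and $0<\eta<1$. Suppose that $s=\sum_{i=1}^nt_iv_i\preceq x$, with $t_i>0$ and $v_i\in B$. Let $y_i\in F$ satisfy $h(y_i)>h(x)$, with $\hat y_i$ sufficiently close to $v_i$. Put $p_i=(1-\eta)t_i/h(y_i)$. Then $\sum p_i<1$, and*
$$x=\sum_ip_iy_i+\Big(1-\sum_ip_i\Big)z\qquad\text{for some }z\in C .$$

*Proof.* The first assertion follows from $\sum t_i\le h(x)$. Since $F$ is a face, $x-s\in F$. Hence
$$x-(1-\eta)s=\eta x+(1-\eta)(x-s)\in\operatorname{ri}F .$$
The vector $x-(1-\eta)\sum t_i\hat y_i$ is a small perturbation of this point within the span of $F$, so it lies in $F$. $\square$

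Let $\Lambda$ be a leak with face $F$. Take $0<\varepsilon<\frac14$, put $\varepsilon_k=2^{-k}\varepsilon$, and start at any $y\in K(\varepsilon,1)$.

Suppose that at time $k$ the process has not stopped and is at $x\in K(\varepsilon_k,k+1)$. Choose a finite sum $\sum t_iv_i\preceq x$ with $v_i\in\Lambda$ and $\sum t_i\ge(1-\varepsilon_k)h(x)$. Because $\Lambda\subset\Lambda'$, Lemma 1 applies with $\eta=\varepsilon_k$ and suitable $y_i\in K(\varepsilon_{k+1},k+2)$. With probability $p_i$, move to $y_i$ and continue. With the remaining probability, move to $z$ and stop.

This defines a $C$-valued martingale with finitely many states at each time and with continuity region $K$. Since $(k+1)\Pr\{\tau>k\}\le h(y)$, the stopping time is almost surely finite. Therefore
$$h(D)=\lim_k\mathbb E[h(X_k);\tau>k]\ge h(y)\prod_k(1-\varepsilon_k)^2\ge(1-4\varepsilon)h(y).\tag{5}$$
Together with (I), this proves (II).

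For (III), every defect lies in $L\cap(x-C)$, because $x-D=\mathbb E[X_\tau]\in C$. Conversely, let $s\in L\cap(x-C)$. For $0<\eta<1$, the point $x-(1-\eta)s$ is interior to $C$. So $s$ is a limit of finite sums $\sum t_iv_i\preceq x$ in which each $v_i$ belongs to some leak.

Apply Lemma 1 to such a sum, with $F=C$ and with $y_i$ in the set $K(\varepsilon,1)$ of a leak containing $v_i$. After this first step, run the preceding construction from each $y_i$, and call its defect $D_i$. The total defect is
$$(1-\eta)\sum_it_i\,D_i/h(y_i).$$
By (5), $\hat y_i-D_i/h(y_i)$ is an element of $C$ on which $h$ is at most $4\varepsilon$. Hence the total defect can be made arbitrarily close to $\sum t_iv_i$. $\square$

## Appendix B. Proof of Corollary 1

The convex geometry here is akin to that behind the Gale–Klee–Rockafellar theorem [7].

A bounded set has no leak. Suppose that $C=\{x:\lambda_j(x)\ge0\text{ for all }j\}$ for finitely many linear functions $\lambda_j$, and that $K$ is unbounded. There are finitely many faces, so for one of them we can find $x_n\in K\cap\operatorname{ri}F$ with $h(x_n)\to\infty$ and $\hat x_n\to v$. For $0<\eta<1$ and all large $n$, we have $\lambda_j(\hat x_n)\ge(1-\eta)\lambda_j(v)$ for every $j$. Hence $\rho_{\{v\}}(x_n)\to1$, and $\{v\}$ is a leak.

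If $C$ is not polyhedral, then $B$ has infinitely many extreme points. Choose extreme points $e_n\to v$ with $e_n\ne v$. Extremality gives $\rho_{\{v\}}(ne_n)=0$. The function $\rho_{\{v\}}$ is upper semicontinuous on $C\setminus\{0\}$, because $C$ is closed. So there is a non-empty open set $U_n\subset\operatorname{int}C$, within distance $1$ of $ne_n$, on which $\rho_{\{v\}}<\frac12$.

The only limit direction of $K=\bigcup_nU_n$ at infinity is $v$, and $\{v\}$ is not a leak. Thus $K$ is safe. $\square$

## Appendix C. Proof of Theorem 2

**Lemma 2.** *If $v$ is an isolated point of a leak $\Lambda$ and an extreme point of $B$, then $\{v\}$ is a leak.*

*Proof.* Let $x_n$ be a sequence for $v$ as in the definition of a leak. There are measures $\nu_n$ on $\Lambda$, with total mass tending to $1$, such that $\int u\,\nu_n(du)\preceq\hat x_n$. The difference of these two vectors lies in $C$ and its $h$-value tends to zero. Hence $\int u\,\nu_n(du)\to v$.

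By extremality, every weak limit point of $(\nu_n)$ is $\delta_v$. As $v$ is isolated, $\nu_n(\{v\})\to1$. Finally, $\rho_{\{v\}}(x_n)\ge\nu_n(\{v\})$. $\square$

We use two facts about matrices. Rank-one matrices in $B$ are extreme points. For a positive definite $\Sigma$ and a vector $\phi\ne0$,
$$\max\{c:c\,\phi\phi^\top\preceq\Sigma\}=(\phi^\top\Sigma^{-1}\phi)^{-1}.\tag{6}$$

*Proof of (I).* Put $\phi(t)=(1,t,t^2)^\top$ and $v_t=\phi(t)\phi(t)^\top$. For a standard normal variable $N$, let $\Sigma(\mu,\sigma)=\mathbb E[v_{\mu+\sigma N}]$. Its entries are polynomials in $\mu$ and $\sigma$. Define
$$K=\{\sigma^{-1}\Sigma(\mu,\sigma):|\mu|\le1,\ 0<\sigma\le1\}.$$
This is a semialgebraic set of positive definite matrices. Its set of limit directions at infinity is $\Lambda=\{\hat v_t:|t|\le1\}$.

For $|t|<1$ we have
$$\Sigma(t,\sigma)\succeq\mathbb E[v_{t+\sigma N};|t+\sigma N|\le1]\in\operatorname{cone}\Lambda,$$
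and both matrices tend to $v_t$ as $\sigma\to0$. Hence $\hat v_t\in\Lambda'$, with $F=C$. Since $\Lambda'$ is closed, $\Lambda$ is a leak.

On the other hand, put $u=(t-\mu)/\sigma$. The polynomials $1$, $u$, $(u^2-1)/\sqrt2$ are orthonormal for the law of $\mu+\sigma N$. Therefore
$$\phi(t)^\top\Sigma(\mu,\sigma)^{-1}\phi(t)=1+u^2+\tfrac12(u^2-1)^2=\tfrac12(3+u^4).$$
If $x_n=\sigma_n^{-1}\Sigma(\mu_n,\sigma_n)$ and $\hat x_n\to\hat v_t$, then $\Sigma(\mu_n,\sigma_n)\to v_t$. So (6) gives $\limsup_n\rho_{\{\hat v_t\}}(x_n)\le\frac23$, and no singleton is a leak. By Lemma 2, every leak is a compact set without isolated points, and is therefore uncountable.

*Proof of (II).* We index points by finite sequences $s$ of positive integers. Write $|s|$ for the length of $s$ and $sn$ for its extension by $n$. Set $\mu_\varnothing=0$, $\sigma_\varnothing=1$, and
$$\mu_{sn}=\mu_s+\sigma_sq,\qquad\sigma_{sn}=\sigma_sq^2,\qquad\text{where }q=4^{-|s|-n}.$$
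Induction on $|u|-|s|$ shows that, whenever $u$ equals or extends $sn$,
$$\sigma_sq\le\mu_u-\mu_s\le2\sigma_sq\le4^{-|s|}\sigma_s,\qquad\sigma_u\le\sigma_sq^2.\tag{7}$$
In particular, the $\mu_s$ are distinct. Let $K_0$ consist of the matrices
$$x_s=\frac1{\sigma_s}\begin{pmatrix}1&\mu_s\\ \mu_s&\mu_s^2+\sigma_s^2\end{pmatrix}.$$
Only finitely many $\sigma_s$ exceed a given positive number, so $K_0$ is closed and discrete.

A *tree* $T$ is a set of sequences closed under taking initial segments. Put $K_T=\{x_s:s\in T\}$. Its limit directions at infinity have the form $\hat w_t$, where $w_t=(1,t)^\top(1,t)$. By (6), the largest $c$ with $cw_t\preceq\sigma_sx_s$ is $(1+(t-\mu_s)^2/\sigma_s^2)^{-1}$. Hence $\{\hat w_t\}$ is a leak of $K_T$ exactly when
$$|t-\mu_{u_j}|/\sigma_{u_j}\to0\quad\text{for some sequence of distinct }u_j\in T.\tag{8}$$

If $T$ has an infinite branch, let $t$ be the limit of $\mu_s$ along it. Then (7) gives (8), so $K_T$ is unsafe.

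Suppose that $T$ has no infinite branch, and consider any sequence of distinct nodes $u_j\in T$. Starting at the root, pass to a child whenever infinitely many $u_j$ extend that child. This must end at some node $s$. Along a subsequence, $u_j$ then equals or extends $sn_j$, with $n_j\to\infty$. By (7), along this subsequence,
$$\mu_{u_j}\to\mu_s,\qquad(\mu_{u_j}-\mu_s)/\sigma_{u_j}\to\infty .$$
Thus $K_T$ has only countably many limit directions, and (8) fails for every $t$. A non-empty countable compact set has an isolated point, so Lemma 2 shows that $K_T$ has no leak.

The map $T\mapsto K_T$ is continuous for the product topologies, and $K_T$ is safe exactly when $T$ has no infinite branch. The trees without an infinite branch form a non-Borel set [11, Section 27.A]. This proves (II). $\square$

## Appendix D. Proof of Theorem 3

If $A$ is bounded, both statements hold. If $A$ contains a line, so does $\Gamma$. A simple random walk on that line then shows that both statements fail.

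In the remaining case, $\Gamma$ consists of a compact arc and two unbounded arcs, which we call its ends. Along an end, the tangent direction is monotone and converges. After shortening the end and applying an isometry, we may take it to be the graph of a concave function $f$ on $[0,\infty)$ with
$$f(0)=0,\qquad0\le f'\le1,\qquad f'(\infty)=0 .$$
Here $f'$ is the right derivative. Let $\nu=-df'$ on $(0,\infty)$. By Fubini's theorem, $\int t\,\nu(dt)=f(\infty)$. So the end has an asymptote exactly when $\int t\,\nu(dt)<\infty$.

### D.1 No asymptote implies optional stopping

Fix an end, so that now $f(\infty)=\infty$. By convexity and closedness, $A$ contains $\{x\ge0,\ 0\le y\le f(x)\}$, and it contains no point with $x>0$ and $y>f(x)$. Choose $b>2\Delta$ with $f(b)>2\Delta$, and let $\Gamma_b$ be the graph of $f$ over $[b,\infty)$. Every point of $\Gamma$ within distance $2\Delta$ of $\Gamma_b$ then lies on the graph of $f$.

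Define
$$\varphi(x)=\int_{(b+\Delta,\infty)}(x-t)^+\,t\,\nu(dt).$$
This convex function satisfies $\varphi(x)/x\to\infty$. Let $\Phi(x,y)=\varphi(x)$ at points within distance $\Delta$ of $\Gamma_b$, and let $\Phi=0$ elsewhere.

Work on $\{\tau>k\}$. If $X_k\notin\Gamma_b$, the choice of $b$ gives $\Phi(X_{k+1})=0$. Otherwise write $X_k=(\xi,f(\xi))$ and $X_{k+1}=(\xi',\eta')$. Let $I=(\xi\wedge\xi',\xi\vee\xi']$ and
$$\beta=f(\xi)+f'(\xi)(\xi'-\xi)-f(\xi')=\int_I|\xi'-t|\,\nu(dt).$$
The corresponding formula for $\varphi$ gives
$$\varphi(\xi')-\varphi(\xi)-\varphi'(\xi)(\xi'-\xi)\le(\xi+\Delta)\beta .$$
We always have $|\eta'-f(\xi')|\le2\Delta$, and $\eta'=f(\xi')$ if $\tau>k+1$. The martingale property therefore yields
$$\mathbb E[\beta\mid\mathscr F_k]=\mathbb E[\eta'-f(\xi')\mid\mathscr F_k]\le2\Delta\Pr\{\tau=k+1\mid\mathscr F_k\}.$$
In both cases, for a constant $c$,
$$\mathbb E[\Phi(X_{k+1})-\Phi(X_k)\mid\mathscr F_k]\le c\,\mathbb E[(1+|X_{k+1}|)\mathbf 1\{\tau=k+1\}\mid\mathscr F_k].$$

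Let $\Psi$ be the sum of the functions $\Phi$ for the two ends, and take $c$ valid for both. Summing over $k$ gives
$$\mathbb E[\Psi(X_{\tau\wedge n})]\le\Psi(X_0)+2c\,\mathbb E[1+|X_{\tau\wedge n}|].$$
We have $\Psi(z)/|z|\to\infty$ as $z\to\infty$ within distance $\Delta$ of $\Gamma$. Each $X_{\tau\wedge n}$ is bounded, so the last term can be absorbed into the left side, up to a constant. Thus $\sup_n\mathbb E[\Psi(X_{\tau\wedge n})]<\infty$, which implies uniform integrability.

### D.2 An asymptote gives a counterexample

Suppose that $\int t\,\nu(dt)<\infty$. Put $\varepsilon=\Delta/2$ and fix an integer $N\ge1$. For $n\ge0$, let $z_n$ be the point of the graph with abscissa $(N+n)\varepsilon$. For $n\ge1$,
$$z_n-\tfrac12(z_{n-1}+z_{n+1})=(0,d_n),\qquad0\le d_n\le\varepsilon\,\nu\big(((N+n-1)\varepsilon,(N+n+1)\varepsilon)\big).$$
Hence $\sum_nnd_n\le2\int_{(N\varepsilon,\infty)}t\,\nu(dt)$. Put $q_n=d_n/(\Delta+d_n)$, and take $N$ so large that $\sum_nnq_n<\frac12$.

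Start at $z_1$. From $z_n$, move to each of $z_{n\pm1}$ with probability $(1-q_n)/2$. With probability $q_n$, move to $z_n+(0,\Delta)$ and stop. Stop also on reaching $z_0$. This is a martingale with increments of norm at most $\Delta$ and continuity region $\Gamma$, and $\tau$ is almost surely finite.

A simple random walk started at $1$ visits each $n\ge1$ twice on average before reaching $0$. So our process stops above $z_n$ with probability at most $2q_n$. The mean abscissa of $X_\tau$ is therefore at most
$$N\varepsilon+2\varepsilon\sum_nnq_n<(N+1)\varepsilon .$$
The right side is the abscissa of $X_0$, so optional stopping fails. $\square$

## Appendix E. Proof of Theorem 4

The concave function $g-\ell_u$ is positive at $u$. It is therefore negative on $[0,m(u))$ and positive on $(m(u),u]$, and $m(u)<u$. These strict inequalities persist under small changes of $u$, so $m$ is continuous. Since $\ell_u(x)$ is non-decreasing in $u\ge x$, the function $m$ is non-decreasing.

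For $u>0$ define
$$c_u(x,y)=y-\ell_u(x)+(\ell_u(x)-y)^+\mathbf 1\{x<u\}.$$
This function is continuous on $\mathscr S$, because $y\ge\ell_u(x)$ when $x=u$.

**Lemma 3.** *If $(X,Y)$ is a bounded $\mathscr S$-process, then $c_u(X,Y)$ is a sub-martingale.*

*Proof.* For $\varepsilon>0$, the process $U=(\ell_u(X)-Y-\varepsilon)^+$ is a bounded sub-martingale. Choose $\delta\in(0,u)$ with $\ell_u-f\le\varepsilon$ on $[u-\delta,u]$. Then $U=0$ whenever $X\in[u-\delta,u]$.

Let $\alpha_1\le\beta_1\le\alpha_2\le\cdots$ be the successive alternating entrance times of $X$ into $[0,u-\delta]$ and $[u,\infty)$. Since $X$ is continuous, these times tend to infinity, and $U$ vanishes at those that are positive and finite. Hence
$$U_t\mathbf 1\{X_t<u\}=U_0\mathbf 1\{X_0<u\}+\sum_j(U_{t\wedge\beta_j}-U_{t\wedge\alpha_j}).$$
This is a bounded local sub-martingale, and so a sub-martingale. Let $\varepsilon\to0$ and add the martingale $Y-\ell_u(X)$. $\square$

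### E.1 The inequality

Fix $s$ with $m(s)>0$. For $u\ge s$, abbreviate $m=m(u)$, so that $g(m)=\ell_u(m)$. Put
$$k(u)=\exp\int_s^u\frac{dm(v)}{v-m(v)},\qquad q(u)=g'(m)-f'(u),\qquad W(u)=\frac{k(u)}{q(u)}.$$
Here $q>0$, since $g-\ell_u$ is concave, zero at $m$ and positive at $u$. These functions are continuous and locally of bounded variation. Define the affine functions
$$a_u(x,y)=W(u)\,[g(m)+g'(m)(x-m)-y]=k(u)(x-m)-W(u)(y-\ell_u(x)).\tag{9}$$
The first expression and the concavity of $g$ show that $a_u\ge0$ on $\mathscr S$.

We compute Stieltjes differentials in $u$. For fixed $x$ we have $d\ell_u(x)=(x-u)\,df'$. Differentiating $g(m)=\ell_u(m)$ gives $q\,dm=-(u-m)\,df'$. Hence
$$k\,dm=(u-m)\,dk,\qquad dk=-W\,df',\qquad\frac{dW}W=-\frac{d(g'\circ m)}q\ge0.\tag{10}$$
Substituting into the second expression in (9), we obtain
$$da_u(x,y)=-(y-\ell_u(x))\,dW(u).\tag{11}$$

For $r\ge s$ set
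$$\Phi=a_s-\int_s^rc_u\,dW(u).$$
Since $W$ is non-decreasing, Lemma 3 and Fubini's theorem show that $\Phi(X,Y)$ is a super-martingale for every bounded $\mathscr S$-process.

For $(x,y)\in\mathscr S$, let $\theta=\sup\{u\ge x:\ell_u(x)\le y\}\in[x,\infty]$. Then $c_u(x,y)=(y-\ell_u(x))\mathbf 1\{u\le\theta\}$. By (11),
$$\Phi(x,y)=a_{(\theta\vee s)\wedge r}(x,y)\ge0 .$$
In particular, $\Phi=a_r$ where $x\ge r$. Also $\Phi=a_s$ where $x\le s$ and $y\le\ell_s(x)$, since there $c_u=0$ for all $u>s$.

Suppose that $X_0\le s$ and $Y_0\le\ell_s(X_0)$. Let $\gamma>r$ satisfy $g(\gamma)\le\ell_r(\gamma)$. Stop the process when $X$ reaches $\gamma$. It is then bounded and converges. On $\{\sup_t X_t\ge\gamma\}$ its limit has abscissa $\gamma$, and there (9) gives $\Phi\ge k(r)(\gamma-m(r))$. Therefore
$$k(r)\,(\gamma-m(r))\Pr\Big\{\sup_t X_t\ge\gamma\Big\}\le\mathbb E[a_s(X_0,Y_0)].\tag{12}$$
Since $a_s(x_0,\ell_s(x_0))=x_0-m(s)$, this proves (1).

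### E.2 The case of equality

Let $X$ be a Brownian motion started at $x_0$, and put
$$S_t=r\wedge\Big(s\vee\max_{v\le t}X_v\Big),\qquad Y_t=\ell_{S_t}(X_t).$$
The process $S$ increases only when $X=S$. Integration by parts and the first identity in (10) give
$$dY=f'(S)\,dX,\qquad d\,[k(S)(X-m(S))]=k(S)\,dX.\tag{13}$$
Stop when $X=m(S)$ or $X=\gamma$. If $g(\gamma)=\ell_r(\gamma)$, then $f\le\ell_r\le g$ on $[m(r),\gamma]$. We also have $f\le\ell_u\le g$ on $[m(u),u]$ for each $u$. So the stopped pair is a continuous $\mathscr S$-process. Optional stopping for the bounded martingale $k(S)(X-m(S))$ gives equality in (1). $\square$

## Appendix F. Proof of Theorem 5

By Fubini's theorem,
$$\int_s^\infty\frac{m(u)}{u^2}\,du=\frac{m(s)}s+\int_s^\infty\frac{dm(u)}u .$$
If this is finite, then $m(u)/u\le\int_u^\infty m(v)v^{-2}\,dv\to0$. It follows that (2) is equivalent to
$$\int_s^\infty\frac{dm(u)}{u-m(u)}=\infty.\tag{14}$$

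Assume (2). Then $m$ is unbounded. Moreover $f'>0$ everywhere, since otherwise $\ell_u$ and $m(u)$ would eventually be independent of $u$. Choose $s$ with $m(s)>X_0$, so that $X_0<s$ and $Y_0\le g(X_0)<\ell_s(X_0)$.

For each $r\ge s$, we have $g(\gamma)\le\ell_r(\gamma)$ for all large $\gamma$. Thus (12) gives
$$\limsup_{\gamma\to\infty}\ \gamma\Pr\Big\{\sup_tX_t\ge\gamma\Big\}\le\frac{\mathbb E[a_s(X_0,Y_0)]}{k(r)} .$$
By (14), the right side tends to zero as $r\to\infty$. We now use the classical weak-tail argument (see [8]). Stopping $X$ at $\gamma$ gives
$$X_0=\gamma\Pr\Big\{\sup_tX_t\ge\gamma\Big\}+\mathbb E\Big[X_\infty;\ \sup_tX_t<\gamma\Big].\tag{15}$$
Hence $\mathbb E[X_\infty]=X_0$, and $X$ is a uniformly integrable martingale. So is $Y$, because $f(0)\le Y\le g(0)+g'(0)X$.

Now suppose that (2) fails. Then it also fails for $\tilde m=m\vee\frac12$. By the argument leading to (14), the function
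$$\tilde k(u)=\exp\int_1^u\frac{d\tilde m(v)}{v-\tilde m(v)}$$
is bounded on $[1,\infty)$. Let $X$ be a Brownian motion started at $1$, let $S$ be its running maximum, and let $Y=\ell_S(X)$. Stop when $X=\tilde m(S)$.

As in (13), this is a continuous $\mathscr S$-process, and $\tilde k(S)(X-\tilde m(S))$ is a local martingale. Also $X\ge\frac12$. Stopping at $X=\gamma>1$ yields
$$\Pr\Big\{\sup_tX_t\ge\gamma\Big\}=\frac{1-\tilde m(1)}{\tilde k(\gamma)(\gamma-\tilde m(\gamma))}\ge\frac{1-\tilde m(1)}{\tilde k(\infty)\,\gamma}.$$
By (15), $\mathbb E[X_\infty]<1$. $\square$

## Appendix G. Proof of Corollary 2

Let $\omega(x)=1/\ln\ln x$ for $x\ge a$, and $\omega(x)=0$ otherwise. For $w>0$ define
$$g(0)=0,\qquad g'(x)=\int_x^\infty\frac{\omega(t)}{t^2}\,dt,\qquad f=g-w .$$
These functions satisfy the assumptions of Section 3. Since $\int^\infty\omega(t)t^{-1}dt=\infty$, the function $g$ is unbounded. It is also sublinear, so the strip $\mathscr S$ contains no half-line.

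For $x\le u$,
$$\ell_u(x)-g(x)=\int_x^u(t-x)\frac{\omega(t)}{t^2}\,dt-w .$$
Hence $m=m(u)\to\infty$, and for large $u$,
$$\int_m^u\Big(1-\frac mt\Big)\frac{\omega(t)}t\,dt=w .$$
As $\omega$ decreases on $[m,u]$, this gives
$$w\ln\ln m\le\ln\frac um-1+\frac mu\le w\ln\ln u .$$
The right inequality implies $\ln m\sim\ln u$. The two inequalities together then give $\ln(u/m)=w\ln\ln u+O(1)$. So $m(u)$ is comparable to $u/(\ln u)^w$, and (2) holds exactly when $w\le1$.

Put $A_t=\frac12\int_0^t\omega(X_v)\,d\langle M\rangle_v$. The derivative $g'$ is Lipschitz and $d\langle X\rangle=X^2\,d\langle M\rangle$. By the Itô–Tanaka and occupation time formulas, $g(X)+A$ is a local martingale.

Under (3), the right-continuous process $U_t=\mathbb E[A_\infty\mid\mathscr F_t]-A_t$ takes values in $[0,1]$. The process
$$Y=g(X)-U=(g(X)+A)-(U+A)$$
is a local martingale. Thus $(X,Y)$ is an $\mathscr S$-process for $w=1$, and Theorem 5 shows that $X$ is a uniformly integrable martingale.

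Finally, let $w>1$ and take the counterexample $(X,Y)$ of Theorem 5. Since $X_0=1$ and $X\ge\frac12$, the process $X$ is the stochastic exponential of $M=\int dX/X$. The process $U=g(X)-Y$ takes values in $[0,w]$, and $U+A$ is a local martingale. Localization and monotone convergence give
$$\mathbb E[A_\infty-A_\sigma\mid\mathscr F_\sigma]\le w$$
for every stopping time $\sigma$. So (3) holds with $2w$ in place of $2$, although $\mathbb E[X_\infty]<1$. $\square$
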